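# The price of the best linear oracle in series estimation with correlated data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how closely an estimator computed from data can approach the best linear oracle of Dette, Schorning and Konstantinou (2018). We extend their oracle from one curve with Markovian errors to $N$ curves and an arbitrary continuous covariance kernel, and we determine the minimax regret with respect to it. Suppose, for example, that the errors are Markovian and that the average squared Sobolev norm of order two of the curves is at most $Q$. If $Q\to\infty$ and $Q/N^2\to0$, the regret is asymptotically equal to $C^*(Q/N^2)^{1/3}$, with an explicit constant $C^*$. If $Q/N^2\to\infty$, it converges to the entire risk of the unbiased estimator. The constant $C^*$ is attained on every design with mesh $o((NQ)^{-1/3})$, whereas no design with $o((NQ)^{1/3})$ points attains even the rate.

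## 1 Introduction

Series estimators are among the standard procedures of nonparametric regression, and their quality is often judged by comparison with an oracle [see the monograph of Tsybakov (2009)]. For correlated observations the natural starting point is the continuous time model
$$Y_t=f(t)+\varepsilon_t,\qquad t\in[0,1], \tag{1.1}$$
where $\varepsilon$ is a centered Gaussian process with covariance kernel $K$. Unbiased linear estimation in parametric versions of (1.1) is a classical subject [see Grenander (1950), Parzen (1961), Sacks and Ylvisaker (1966) and Dette, Pepelyshev and Zhigljavsky (2019)].

Dette, Schorning and Konstantinou (2018, Theorem 3.1) dropped unbiasedness. For a Markovian kernel and a twice differentiable $f$, they found the signed measures that minimize the mean integrated squared error among all linear series estimators. These measures depend on $f$. The authors therefore proposed a plug-in version and examined it by simulation, but gave no bound on its distance from the oracle.

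The difficulty is that this oracle chooses an infinite matrix of weights, and the related results concern smaller problems. Eldar, Ben-Tal and Nemirovski (2004) minimized the regret with respect to the same oracle in finite dimensions, among linear estimators. For $N$ normal mean vectors of dimension $p$, the estimator of Efron and Morris (1972) imitates the best common matrix of weights up to a term of order $p/N$ [see Matsuda and Strawderman (2022) and Matsuda (2022)]. This is the closest result known to us, and it gives no information in continuous time, where $p=\infty$. Ignatiadis and Wager (2019) obtained regret rates for scalar means with external covariates. We are not aware of an earlier rate or constant for the oracle considered here.

In this paper we give an implementable version of the oracle theorem, with an asymptotically optimal remainder. With a single curve this turns out to be impossible. We therefore consider $N$ curves, in the compound formulation of Robbins (1951), and find how many are needed. Section 2 states the problem. Section 3 extends the oracle and contains the main result, Theorem 3.2. The estimator and the designs are constructed in Section 4, and all proofs are deferred to Section 5.

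## 2 Series estimation for several curves

We observe
$$Y_{i,t}=f_i(t)+\varepsilon_{i,t},\qquad t\in[0,1],\quad i=1,\dots,N, \tag{2.1}$$
where $\mathbf f=(f_1,\dots,f_N)$ consists of unknown, non-random, continuous functions. The errors are independent centered Gaussian processes with a known continuous kernel $K$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2([0,1])$, and put
$$\mathrm{MISE}(\hat{\mathbf f},\mathbf f)=\frac1N\sum_{i=1}^N\mathbb E\|\hat f_i-f_i\|_2^2 .$$
Given an orthonormal basis $(\varphi_j)$ of $L^2([0,1])$, a linear series estimator has the form
$$\hat f_i=\sum_{j}\Big(\int_0^1Y_{i,t}\,\xi_j(dt)\Big)\varphi_j, \tag{2.2}$$
with finite signed measures $\xi_j$ common to all curves. The *oracle risk* $R^*(\mathbf f)$ is the infimum of the MISE over these measures, which may depend on $\mathbf f$.

Let $H$ be the reproducing kernel Hilbert space of $K$. The function $K\xi=\int K(\cdot,t)\xi(dt)$ belongs to $H$, and $\langle h,K\xi\rangle_H=\int h\,d\xi$ for $h\in H$. Define the operator $W$ on $H$ by $\langle g,Wh\rangle_H=\langle g,h\rangle$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are the positive eigenvalues of the integral operator with kernel $K$. The number
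$$\operatorname{tr}K:=\sum_j\lambda_j=\int_0^1K(t,t)\,dt$$
is the MISE of the unbiased estimator $\hat f_i=Y_i$.

If $f_i\in H$, the map $K(\cdot,t)\mapsto Y_{i,t}$ extends linearly to jointly Gaussian statistics $Y_i(h)$, $h\in H$. They have means $\langle f_i,h\rangle_H$ and covariances $\langle g,h\rangle_H$ [see Parzen (1961)].

To describe smoothness, let $(\psi_k)_{k\in\mathbb N}$ be any orthonormal basis of $H$, and let $0<d_1\le d_2\le\dots$ satisfy
$$d_k=(1+o(1))(k/\kappa)^{2\alpha}\qquad(k\to\infty) \tag{2.3}$$
for some $\alpha,\kappa>0$. The $\psi_k$ need not be eigenfunctions of $K$. We define
$$\|f\|_d^2=\sum_kd_k\langle f,\psi_k\rangle_H^2,\qquad \mathcal F_N(Q)=\Big\{\mathbf f\in H^N:\frac1N\sum_i\|f_i\|_d^2\le Q\Big\}.$$
The quantity of interest is the minimax regret
$$\mathcal E(N,Q)=\inf_{\hat{\mathbf f}}\ \sup_{\mathbf f\in\mathcal F_N(Q)}\big\{\mathrm{MISE}(\hat{\mathbf f},\mathbf f)-R^*(\mathbf f)\big\}, \tag{2.4}$$
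where the infimum runs over all estimators, linear or not. Since $R^*\ge0$ and $R^*(0)=0$, we have $0\le\mathcal E(N,Q)\le\operatorname{tr}K$.

## 3 The oracle and its price in the continuous time model

We first compute the oracle. This is a projection argument in the spirit of Parzen (1961), and we claim no novelty for the method.

For $x\in\mathbb R^N$ put $f_x=\sum_ix_if_i$, and let $V=\{x:f_x\in H\}$. Choose an orthonormal basis $x^{(1)},\dots,x^{(r)}$ of $V$ and put $g_l=f_{x^{(l)}}$. If all $f_i$ belong to $H$, one may take $g_l=f_l$. Let $\Gamma_2$ and $\Gamma_H$ be the Gram matrices of $g=(g_1,\dots,g_r)^T$ in $L^2$ and in $H$, and let $\theta_j=(\langle g_l,\varphi_j\rangle)_{l\le r}$.

**Theorem 3.1.** *For every continuous kernel $K$ and all continuous $f_1,\dots,f_N$,*
$$R^*(\mathbf f)=\operatorname{tr}\{\Gamma_2(NI+\Gamma_H)^{-1}\}.$$
*The measures $\xi_j$ attain this value if and only if, for every $j$,*
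$$K\xi_j=g^T(NI+\Gamma_H)^{-1}\theta_j,\qquad \int f_x\,d\xi_j=\langle f_x,\varphi_j\rangle\ \text{ for all }x\perp V. \tag{3.1}$$

**Remark 3.1.** Consider a Markovian (triangular) kernel
$$K(s,t)=u(s)v(t)\ \ (s\le t),\qquad u,v\in C^2([0,1]),\quad v\ne0,\quad \omega:=u'v-uv'>0\ \text{ on }[0,1]. \tag{3.2}$$
For $f\in C^2\cap H$ put $z=(f'v-fv')/\omega$. Dette, Schorning and Konstantinou (2018) verify that $K\zeta_f=f$ for
$$\zeta_f(dt)=\Big(\frac{f(0)}{u(0)v(0)}-\frac{z(0)}{v(0)}\Big)\delta_0(dt)+\frac{z(1)}{v(1)}\delta_1(dt)-\frac{z'(t)}{v(t)}dt,$$
where the first term is omitted if $u(0)=0$. For such curves (3.1) is solved by
$$\xi_j^*=(\zeta_{f_1},\dots,\zeta_{f_N})(NI+\Gamma_H)^{-1}\theta_j .$$
For $N=1$ these are cases (A) and (B) of their theorem, and $R^*=\|f\|_2^2/(1+\|f\|_H^2)$. Their case (C) has $V=\{0\}$.

We now state the main result. Put
$$\gamma=\frac1{2\alpha+1},\qquad C_0=\frac{\{(1-\gamma)\kappa\}^{1-\gamma}}{(1+\gamma)^2},\qquad C^*=C_0\Big(\sum_j\lambda_j^{1/(1-\gamma)}\Big)^{1-\gamma}.$$

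**Theorem 3.2.** *Consider model (2.1) with a continuous kernel $K$, and assume (2.3).*

*(a) If $Q\to\infty$ and $Q/N^{2\alpha}\to0$, then*
$$\mathcal E(N,Q)=(1+o(1))\,C^*\,(Q/N^{2\alpha})^{\gamma}.$$

*(b) If $Q/N^{2\alpha}\to\infty$, where $N$ may stay bounded, then $\mathcal E(N,Q)\to\operatorname{tr}K$.*

*(c) There are positive constants $c_1,c_2,Q_0$ such that, for all $N\ge1$ and $Q\ge Q_0$,*
$$c_1\min\{1,(Q/N^{2\alpha})^\gamma\}\le\mathcal E(N,Q)\le c_2\min\{1,(Q/N^{2\alpha})^\gamma\}.$$

For Markovian errors and twice differentiable curves the result takes the following form.

**Corollary 3.1.** *Let $K$ satisfy (3.2). The squared Sobolev norm $\int_0^1\{f^2+(f'')^2\}$ on $H\cap W_2^2([0,1])$ is of the form $\|f\|_d^2$, with $\alpha=1$ and $\kappa=\pi^{-1}\int_0^1\omega^{-1/2}$. Hence, if $Q\to\infty$ and $Q/N^2\to0$,*
$$\mathcal E(N,Q)=(1+o(1))\,\frac9{16}\Big(\frac2{3\pi}\int_0^1\frac{dt}{\sqrt{\omega(t)}}\ \sum_j\lambda_j^{3/2}\Big)^{2/3}\Big(\frac Q{N^2}\Big)^{1/3}.$$

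**Remark 3.2.**

(1) For $Q\ge Q_0$ the regret tends to zero if and only if $N/Q^{1/(2\alpha)}\to\infty$. For one curve and large $Q$, the worst-case regret of every estimator is at least about the whole risk of the unbiased one. This includes plug-in versions of the oracle.

(2) If $f_i=a_if$ with $f\in H$ and $\sum_ia_i^2=N$, then $R^*(\mathbf f)$ equals the single-curve value $\|f\|_2^2/(1+\|f\|_H^2)$. For $\|f\|_d<\infty$ this value is thus reached as $N\to\infty$, without knowledge of $f$ or of the $a_i$.

(3) The upper bound in (a) also holds for fixed $Q$. For fixed $Q\ge Q_0$, and for $Q$ of the exact order $N^{2\alpha}$, we determine the order of the regret but not its exact constant.

**Example 3.1.** For the Brownian motion, $\omega=1$ and $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. With the Riemann zeta function this gives
$$C^*=\frac9{16}\Big(\frac{14\,\zeta(3)}{3\pi^4}\Big)^{2/3}\approx0.084 .$$

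## 4 Efficient estimators and designs

### 4.1 The estimator

The estimator applies the rule of Efron and Morris (1972) in blocks. Blockwise shrinkage goes back to Efromovich and Pinsker (1984), and Matsuda (2022) used it with this rule. Here the blocks are random subspaces of $\mathbb R^N$, built from those coefficients of the curves that are not currently being estimated.

Let $H_0$ be a closed subspace of $H$, with orthogonal projection $\Pi$. In continuous time we take $H_0=H$. Let $e_1,e_2,\dots$ be an orthonormal basis of $H_0$ consisting of eigenvectors of $\Pi W\Pi$, with eigenvalues $w_1\ge w_2\ge\dots>0$. Then $w_j\le\lambda_j$ and $\|\sum x_je_j\|_2^2=\sum w_jx_j^2$.

Let $D^{-1}$ be the compact operator $\psi_k\mapsto\psi_k/d_k$. Fix $L\in\mathbb N$ and $\eta\in(0,1)$, and put
$$J=(NQ)^\gamma,\qquad m=\lceil\eta J\rceil,\qquad T=\lceil\eta^{-2}\rceil .$$
Note that $J/N=Q/J^{2\alpha}=(Q/N^{2\alpha})^\gamma$. Split the indices $j$ into the groups $\{1,\dots,L\},\{L+1\},\{L+2\},\dots$. For each group $\mathcal G$, of size $\ell$, proceed as follows.

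1. Let $\chi_1,\chi_2,\dots$ be an orthonormal eigenbasis of the compression of $D^{-1}$ to $H_0\ominus\operatorname{span}\{e_j:j\in\mathcal G\}$, ordered by decreasing eigenvalues. Put
$$U=(Y_i(e_j))_{i\le N,\,j\in\mathcal G},\qquad X_k=(Y_i(\chi_k))_{i\le N}.$$

2. Let $P_0$ be the projection of $\mathbb R^N$ onto the span of $X_1,\dots,X_m$, and let $P=I-P_0$. Put
$$\tilde X=P(X_{m+1},\dots,X_{(T+1)m}),\qquad O=\tilde X(\tilde X^T\tilde X)^{-1/2}.$$
Split $O$ into blocks $O_1,\dots,O_T$ of $m$ consecutive columns. Set $P_b=O_bO_b^T$ for $1\le b\le T$, and $P_{T+1}=P-OO^T$.

3. With $n_b=\operatorname{rank}P_b$, put
$$\hat\Theta=\sum_{b=0}^{T+1}P_bU\big\{I-(n_b-\ell-1)(U^TP_bU)^{-1}\big\}.$$

Collecting all groups, we define $\hat f_i=\sum_j\hat\Theta_{ij}e_j$. Under the assumptions below, all $n_b$ eventually exceed $L+1$, and the inverses then exist almost surely.

**Proposition 4.1.** *Assume (2.3), and let $J\to\infty$, $J/N\to0$ and $J/\dim H_0\to0$. Fix $L$, and fix $\eta$ sufficiently small in terms of $\alpha$ and $\kappa$. Then, uniformly in $\mathbf f\in\mathcal F_N(Q)$,*
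$$\frac1N\sum_i\mathbb E\|\hat f_i-\Pi f_i\|_2^2\le R^*(\Pi\mathbf f)+\frac JN\Big\{C^*+C_0\sum_{j>L}\lambda_j+(\eta+o(1))\operatorname{tr}K\Big\}.$$

If $L\to\infty$ and $\eta\to0$ slowly enough, the estimator therefore attains the constant $C^*$.

### 4.2 Designs

Suppose that all curves are observed only on a design $\mathcal T=\{t_1<\dots<t_n\}$. Let $\mathcal E(N,Q;\mathcal T)$ be the value of (2.4) when the estimators may use only these observations. The benchmark is still the continuous time oracle. With $H_0=\operatorname{span}\{K(\cdot,t):t\in\mathcal T\}$, the estimator of Section 4.1 uses only the available data.

**Theorem 4.1.** *In the setting of Corollary 3.1, let $Q\to\infty$ and $Q/N^2\to0$.*

*(a) If $t_1=0$, $t_n=1$ and $\max_k(t_k-t_{k-1})=o((NQ)^{-1/3})$, then $\mathcal E(N,Q;\mathcal T)/\mathcal E(N,Q)\to1$.*

*(b) If $n=o((NQ)^{1/3})$, this ratio tends to infinity, wherever the points are placed.*

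## References

Belitser, E. and Levit, B. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* 4, 259–273.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366.

Dette, H., Pepelyshev, A. and Zhigljavsky, A. (2019). The BLUE in continuous-time regression models with correlated errors. *Ann. Statist.* 47, 1928–1959.

Dette, H., Schorning, K. and Konstantinou, M. (2018). Optimal designs for series estimation in nonparametric regression with correlated data. arXiv preprint.

Doob, J. L. (1949). Heuristic approach to the Kolmogorov–Smirnov theorems. *Ann. Math. Statist.* 20, 393–403.

Efromovich, S. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Autom. Remote Control* 45, 1434–1440.

Efron, B. and Morris, C. (1972). Empirical Bayes on vector observations: an extension of Stein's method. *Biometrika* 59, 335–347.

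Eldar, Y. C., Ben-Tal, A. and Nemirovski, A. (2004). Linear minimax regret estimation of deterministic parameters with bounded data uncertainties. *IEEE Trans. Signal Process.* 52, 2177–2188.

Gill, R. D. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Grenander, U. (1950). Stochastic processes and statistical inference. *Ark. Mat.* 1, 195–277.

Ignatiadis, N. and Wager, S. (2019). Covariate-powered empirical Bayes estimation. *Adv. Neural Inf. Process. Syst.* 32.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Matsuda, T. (2022). Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Matsuda, T. and Strawderman, W. E. (2022). Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109, 503–519.

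Parzen, E. (1961). An approach to time series analysis. *Ann. Math. Statist.* 32, 951–989.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 120–133.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*, 131–148.

Sacks, J. and Ylvisaker, D. (1966). Designs for regression problems with correlated errors. *Ann. Math. Statist.* 37, 66–89.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

## 5 Technical details

We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ for the operator norm. Four known results are used.

**(F1)** Let $U$ be a $k\times\ell$ matrix with independent $\mathcal N(\Theta_{ij},1)$ entries, where $k\ge\ell+2$. For $\hat\Theta=U\{I-(k-\ell-1)(U^TU)^{-1}\}$,
$$\mathbb E(\hat\Theta-\Theta)^T(\hat\Theta-\Theta)=kI-(k-\ell-1)^2\,\mathbb E(U^TU)^{-1}$$
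[Efron and Morris (1972), Matsuda and Strawderman (2022)].

**(F2)** For $k\le N$, all singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+x$ of $\sqrt N$, with probability at least $1-2e^{-x^2/2}$ [Davidson and Szarek (2001)].

**(F3)** For independent standard normal $Z_k$ and weights $a_k\ge0$, the probability that $\sum a_k(Z_k^2-1)>2|a|\sqrt x+2x\max a_k$ is at most $e^{-x}$ [Laurent and Massart (2000)].

**(F4)** If a real parameter of a smooth family has prior $\mathcal N(0,\tau)$ and Fisher information $\mathcal I$, its expected posterior variance is at least $(\tau^{-1}+\mathbb E\mathcal I)^{-1}$ [van Trees' inequality, see Gill and Levit (1995)]. By conditioning and Jensen's inequality, this remains true in the presence of further independent parameters.

We apply (F4) to families $\mathcal N(0,\Sigma)$ in which the derivative of $\Sigma$ has the form $xy^T+yx^T$. The information in one observation is then
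$$(x^T\Sigma^{-1}x)(y^T\Sigma^{-1}y)+(x^T\Sigma^{-1}y)^2 . \tag{5.1}$$

We also record a computation used for both bounds. Put
$$s=\frac1{2\alpha},\qquad p=\frac\gamma{1+\gamma},\qquad I_\alpha=\int_0^1(1-x^\alpha)^2dx=\frac{(1-\gamma)^2}{1+\gamma},\qquad c_0=\kappa I_\alpha(1-p)^{1+s}p^s .$$
Then $1+s=1/(1-\gamma)$, the number $p$ maximizes $(1-x)^{1+s}x^s$ on $[0,1]$, and $(sc_0)^{1-\gamma}=\gamma C_0$. Consequently, for any $\bar w>0$, the number $\mu=\gamma C_0\bar wJ^{-2\alpha}$ satisfies
$$\mu NQ=\gamma C_0\bar wJ,\qquad c_0\bar w^{1+s}\mu^{-s}=(1-\gamma)C_0\bar wJ. \tag{5.2}$$

### Proof of Theorem 3.1

By Parseval's identity, $N$ times the MISE of (2.2) is the sum over $j$ of
$$\sum_i\Big(\int f_i\,d\xi_j-\langle f_i,\varphi_j\rangle\Big)^2+N\|K\xi_j\|_H^2 .$$
This is the squared distance in $\mathbb R^N\oplus H$ from $((\langle f_i,\varphi_j\rangle)_i,0)$ to a point of the linear space $\{((\int f_i\,d\xi)_i,\sqrt NK\xi)\}$.

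A pair $(x,h)$ is orthogonal to this space if and only if $\int(f_x+\sqrt Nh)\,d\xi=0$ for all $\xi$. The orthogonal complement is therefore $\{(x,-f_x/\sqrt N):x\in V\}$. The infimum of the squared distance is the squared length of the projection onto this complement, namely
$$\max_{y\in\mathbb R^r}\{2y^T\theta_j-y^T(I+\Gamma_H/N)y\}=N\theta_j^T(NI+\Gamma_H)^{-1}\theta_j .$$
Since $\sum_j\theta_j\theta_j^T=\Gamma_2$, the formula for $R^*$ follows.

A measure is optimal if and only if its residual equals this projection, which corresponds to $y=N(NI+\Gamma_H)^{-1}\theta_j$. The components of this equation in $H$ and in $V^\perp$ are the two conditions (3.1). The component in $V$ follows from the first condition, because $\int g_l\,d\xi_j=\langle g_l,K\xi_j\rangle_H$. $\square$

For $\mathbf f\in H^N$ let $F:x\mapsto f_x$ and $S=FF^*/N=N^{-1}\sum_if_i\otimes f_i$. Since $\Gamma_2=F^*WF$ and $\Gamma_H=F^*F$, Theorem 3.1 and completion of the square give
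$$R^*(\mathbf f)=R(S):=\operatorname{tr}WS(I+S)^{-1},$$
$$\langle e,S(I+S)^{-1}e\rangle_H=\min_{h\in H}\big\{\langle e-h,S(e-h)\rangle_H+\|h\|_H^2\big\}. \tag{5.3}$$
In particular, $R$ is concave and $R\le\operatorname{tr}K$.

### Proof of Proposition 4.1

Fix a group $\mathcal G$. Put $\Theta=\mathbb EU$, $\Lambda=\operatorname{diag}(w_j:j\in\mathcal G)$, $\bar w=(\operatorname{tr}\Lambda^{1+s})^{1-\gamma}$ and $S_0=\Pi S\Pi$. Define
$$\hat r=\mathbb E|(\hat\Theta-\Theta)\Lambda^{1/2}|^2,\qquad r^*=N\sum_{j\in\mathcal G}w_j\langle e_j,S_0(I+S_0)^{-1}e_j\rangle_H .$$
We show that
$$\hat r-r^*\le J\{C_0\bar w+(\eta+o(1))\operatorname{tr}\Lambda\}. \tag{5.4}$$
All $O$- and $o$-terms are uniform in $\mathbf f$, $H_0$ and $\mathcal G$. Summing (5.4) over the groups and using $w_j\le\lambda_j$ then proves the proposition.

*Step 1: the constraint.* Let $a_k$ be the eigenvalue belonging to $\chi_k$. The min-max principle gives $a_k\le1/d_k$. The vectors $D^{-1/2}\chi_k/\sqrt{a_k}$ are orthonormal, so Bessel's inequality gives $\sum_kd_k\langle f,\chi_k\rangle_H^2\le\|f\|_d^2$. With $\vartheta_k=\mathbb EX_k$ and $\sigma_k=|\vartheta_k|^2/N$, we obtain
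$$\sum_kd_k\sigma_k\le Q,\qquad \delta:=\sum_{k>m}\sigma_k\le Q/d_m=O(J/N). \tag{5.5}$$

The following quantities are functions of $X_1,\dots,X_m$:
$$A=\Theta^TP\Theta/N,\qquad C=(I+A)^{-1},\qquad \Phi=P\Theta C\Lambda^{1/2},$$
$$G_1=\Lambda^{1/2}C\Lambda^{1/2},\qquad G_2=\Lambda^{1/2}C^2\Lambda^{1/2},\qquad G=G_1-G_2,$$
$$\beta_k=\Theta^TP\vartheta_k/N,\qquad c_k=\Lambda^{1/2}C\beta_k\qquad(k>m).$$
Since $CAC=C-C^2$, we have $\Phi^T\Phi=NG$ and $0\preceq G\preceq\Lambda$. The Cauchy–Schwarz inequality yields
$$\beta_k\beta_k^T\preceq\sigma_kA,\qquad c_kc_k^T\preceq\sigma_kG. \tag{5.6}$$

*Step 2: a lower bound for the oracle.* Identify $e_j$, $j\in\mathcal G$, with a unit vector of $\mathbb R^\ell$. By (5.3) there are non-random $x\in\mathbb R^\ell$ and square summable $z$ such that
$$\langle e_j,S_0(I+S_0)^{-1}e_j\rangle_H=\frac1N\Big|\Theta x-\sum_kz_k\vartheta_k\Big|^2+|e_j-x|^2+|z|^2 .$$
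Replacing $\vartheta_k$ by $X_k$ for $k\le m$ increases the expectation of the first term by exactly $\sum_{k\le m}z_k^2$. After this replacement we apply $P$, which annihilates $X_1,\dots,X_m$ and does not increase the norm. With $B=\sum_{k>m}\beta_k\beta_k^T$, the expression is therefore at least
$$\mathbb E\Big\{x^TAx-2\sum_{k>m}z_k\beta_k^Tx+\sum_{k>m}z_k^2+|e_j-x|^2\Big\}\ge\mathbb E\{x^T(A-B)x+|e_j-x|^2\}.$$
Minimizing over $x$ inside the expectation gives the lower bound $1-\mathbb E\,e_j^T(C^{-1}-B)^{-1}e_j$.

By (5.6) we have $B\preceq\delta C^{-1}$, and so $(C^{-1}-B)^{-1}\preceq C+CBC/(1-\delta)$. Moreover, $\operatorname{tr}\Lambda CBC=\sum_{k>m}|c_k|^2\le\delta\operatorname{tr}\Lambda$ and $N\delta^2=o(J)$. Hence
$$r^*\ge N\,\mathbb E\Big\{\operatorname{tr}\Lambda(I-C)-\sum_{k>m}|c_k|^2\Big\}-o(J)\operatorname{tr}\Lambda. \tag{5.7}$$

*Step 3: the conditional risk.* In (F1), Jensen's inequality gives $\mathbb E(U^TU)^{-1}\succeq(kI+\Theta^T\Theta)^{-1}$. The matrix risk in (F1) is thus at most $kI$, and also at most
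$$kI-k^2(kI+\Theta^T\Theta)^{-1}+2(\ell+1)I .$$
Completing the square shows that, for every $\ell\times\ell$ matrix $E$, the $\Lambda$-weighted risk in (F1) is at most
$$|\Theta E|^2+k|\Lambda^{1/2}-E|^2+2(\ell+1)\operatorname{tr}\Lambda .$$

The matrix $U$ is independent of the $X_k$. Conditionally on the $X_k$, these bounds therefore apply in the range of each $P_b$. For $b=0$ we use the bound $m\operatorname{tr}\Lambda$, and for $b=T+1$ we take $E=C\Lambda^{1/2}$. For $1\le b\le T$ we take $E=C\Lambda^{1/2}F_b$, where $F_b$ is obtained by applying the function
$$x\mapsto\min\{1,(\mu d_{bm}/x)^{1/2}\}$$
to the matrix $G$. Here $\mu$ is as in (5.2), and the value at $x=0$ is $1$.

For a matrix $\Xi$ with blocks $\Xi_1,\dots,\Xi_T$ of $m$ rows, put $\mathfrak q(\Xi)=\sum_b(|\Xi_b|^2-|\Xi_bF_b|^2)$. This is a quadratic form with $0\le\mathfrak q(\Xi)\le|\Xi|^2$. Using $|\Phi|^2+N|(I-C)\Lambda^{1/2}|^2=N\operatorname{tr}\Lambda(I-C)$ and $n_{T+1}\le N-Tm$, we obtain
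$$\begin{aligned}\hat r\le{}&(m+O(1))\operatorname{tr}\Lambda+\mathbb E\big\{N\operatorname{tr}\Lambda(I-C)-\mathfrak q(O^T\Phi)\big\}\\&+m\,\mathbb E\sum_{b=1}^T\big\{2\operatorname{tr}G_1(I-F_b)-\operatorname{tr}G_2(I-F_b^2)\big\}.\end{aligned} \tag{5.8}$$

*Step 4: removing the orthonormalization.* Condition on $X_1,\dots,X_m$, and let $\Xi=\tilde X^T\Phi/\sqrt N$. Since $P\Phi=\Phi$, the rows of $\Xi$ are independent with laws $\mathcal N(\sqrt Nc_k,G)$. By (5.5) and (5.6),
$$(\mathbb E|\Xi|^4)^{1/2}\le\sqrt3\,\mathbb E|\Xi|^2\le\sqrt3(N\delta+Tm)\operatorname{tr}G=O(J)\operatorname{tr}\Lambda .$$

Put $\rho=\min\{1,\|(\tilde X^T\tilde X/N)^{-1/2}-I\|\}$. The mean of $\tilde X$ has norm at most $\sqrt{N\delta}=o(\sqrt N)$. Its noise part is a standard Gaussian $(N-m)\times Tm$ matrix in the range of $P$. Thus (F2) gives $\mathbb E\rho^2=o(1)$, uniformly in the conditioning variables.

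Since $O^T\Phi=(\tilde X^T\tilde X/N)^{-1/2}\Xi$, we have $\mathfrak q(O^T\Phi)\ge\mathfrak q(\Xi)-2\rho|\Xi|^2$. This follows from convexity if $\rho<1$ and is trivial if $\rho=1$. So replacing $O^T\Phi$ by $\Xi$ in (5.8) costs $o(J)\operatorname{tr}\Lambda$.

Write $F_{(k)}=F_b$ for $bm<k\le(b+1)m$, $1\le b\le T$, and $F_{(k)}=I$ for $k>(T+1)m$. The conditional mean of $\mathfrak q(\Xi)$ is
$$N\sum_{k>m}\big(|c_k|^2-|F_{(k)}c_k|^2\big)+m\sum_{b=1}^T\operatorname{tr}G(I-F_b^2).$$
Combining this with (5.7), (5.8) and $G+G_2=G_1$ gives
$$\hat r-r^*\le(\eta+o(1))J\operatorname{tr}\Lambda+\mathbb E\Big\{N\sum_{k>m}|F_{(k)}c_k|^2+m\sum_{b=1}^T\operatorname{tr}G_1(I-F_b)^2\Big\}. \tag{5.9}$$

*Step 5: the two remaining terms.* Take $\eta$ so small that $\gamma C_0(\eta\kappa)^{-2\alpha}>1$. Since $(T+1)m\ge J/\eta$, eventually $\mu d_{(T+1)m}\ge\bar w\ge\|G\|$. Then $\|F_{(k)}GF_{(k)}\|\le\mu d_k$ for all $k>m$. By (5.5) and (5.6), the first term in the braces of (5.9) is at most $\mu NQ$.

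For the second term, let $o_1,\dots,o_\ell$ be orthonormal eigenvectors of $G$, with eigenvalues $g_l$. Put $\nu_l=o_l^T\Lambda o_l$, and define $p_l\in[0,1]$ by $o_l^TG_1o_l=\nu_l(1-p_l)$. The Cauchy–Schwarz inequality gives $o_l^TG_2o_l\ge\nu_l(1-p_l)^2$, and hence $g_l\le\nu_lp_l(1-p_l)$. Using (2.3), and bounding the Riemann sum of a decreasing function by its integral, we get
$$m\sum_{b=1}^T\operatorname{tr}G_1(I-F_b)^2\le(1+o(1))\kappa I_\alpha\sum_l\nu_l(1-p_l)\Big(\frac{g_l}\mu\Big)^s\le(1+o(1))c_0\mu^{-s}\sum_l\nu_l^{1+s}.$$
Jensen's inequality gives $\sum_l\nu_l^{1+s}\le\operatorname{tr}\Lambda^{1+s}=\bar w^{1+s}$. Now (5.2) and $\bar w\le\operatorname{tr}\Lambda$ yield (5.4). $\square$

### Proof of Theorem 3.2

The upper bound in (a) follows from Proposition 4.1 with $H_0=H$, on letting $L\to\infty$ and $\eta\to0$. For the lower bounds we use Gaussian priors, as in Pinsker (1980), and van Trees' inequality, as in Belitser and Levit (1995). The reduction to the estimation of a precision matrix is the empirical Bayes argument of Efron and Morris (1972).

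*Step 1: reduction to a Bayes risk.* Put $\|\mathbf f\|_2^2=N^{-1}\sum_i\|f_i\|_2^2$. For every prior on $H^N$ with Bayes risk $\mathcal B$,
$$\mathcal E(N,Q)\ge\mathcal B-\mathbb ER^*(\mathbf f)-8\big\{\mathbb E\|\mathbf f\|_2^4\ \mathbb P(\mathbf f\notin\mathcal F_N(Q))\big\}^{1/2}. \tag{5.10}$$
To see this, project a given estimator onto the ball $\{\|\mathbf f\|_2\le t\}$. Its risk does not increase if $\mathbf f$ lies in this ball and in $\mathcal F_N(Q)$. For all other $\mathbf f$, its loss is at most
$$4\max\{t^2,\|\mathbf f\|_2^2\}\le4t^2\,1\{\mathbf f\notin\mathcal F_N(Q)\}+4\|\mathbf f\|_2^4/t^2 .$$
Integrate, use that the maximal regret is nonnegative, and optimize over $t$. The same argument applies to $\mathcal E(N,Q;\mathcal T)$.

*Step 2: the priors.* Fix $L$. Let $e_1,\dots,e_L$ be a basis of $\operatorname{span}\{\psi_1,\dots,\psi_L\}$ that is orthonormal in $H$ and orthogonal in $L^2$, with $w_l=\|e_l\|_2^2$ in decreasing order. By the min-max principle, $w_l\uparrow\lambda_l$ as $L\to\infty$. Put
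$$f_i=\sum_{l=1}^Lz_{il}\,g_l,\qquad g_l=e_l+\sum_{k>L}\beta_{lk}\psi_k, \tag{5.11}$$
with independent $z_{il}\sim\mathcal N(0,a)$ and $\beta_{lk}\sim\mathcal N(0,\tau_{lk})$. Only finitely many $\tau_{lk}$ will be nonzero. Write $Z=(z_{il})$, $\beta=(\beta_{lk})$ and $S_\beta=a\sum_lg_l\otimes g_l$. Since $\mathbb E[S\mid\beta]=S_\beta$, concavity gives
$$\mathbb ER^*(\mathbf f)\le\mathbb ER(S_\beta). \tag{5.12}$$
In both applications $\sum\tau_{lk}$ stays bounded, so $\mathbb E\|\mathbf f\|_2^4\le\lambda_1^2\,\mathbb E\|f_1\|_H^4=O(1)$.

*Step 3: the lower bound in (a).* Take $a=\gamma$, so that $p=a/(1+a)$. Let $\bar w=(\sum_{l\le L}w_l^{1+s})^{1-\gamma}$, and let $\mu$ be as in (5.2). Fix $\eta\in(0,1)$ and put
$$J_l=\kappa\Big(\frac{p(1-p)w_l}\mu\Big)^s,\qquad y_{lk}=(1-\eta)\min\Big\{\frac1\eta,\Big(\Big(\frac{J_l}k\Big)^\alpha-1\Big)_+\Big\},\qquad \tau_{lk}=\frac{y_{lk}}{Nap}.$$
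Each $J_l$ is a constant multiple of $J$. Hence $\mathbb E|\beta|^2=O(J/N)$ and $\mathbb E|\beta|^4=O(J^2/N^2)$.

By (5.2) we have $(1-p)\sum_lw_lJ_l=(1-\gamma)C_0\bar wJ/I_\alpha$. Moreover, $\int_0^1(1-x^\alpha)dx=I_\alpha/(1-\gamma)$ and $\int_0^1(x^\alpha-x^{2\alpha})dx=sI_\alpha$. Riemann sums therefore give
$$(1-p)\sum_{l,k}\frac{w_ly_{lk}}{1+y_{lk}}\ge\{(1-\eta)^2+o(1)\}C_0\bar wJ,\qquad a\sum_{l,k}d_k\tau_{lk}\le(1-\eta+o(1))Q. \tag{5.13}$$

We first check the constraint. We have
$$\frac1N\sum_i\|f_i\|_d^2\le\Big\|\frac{Z^TZ}N\Big\|\Big(\sum_{k\le L}d_k+\sum_{l,k}d_k\beta_{lk}^2\Big).$$
There are $O(J)$ nonzero weights $d_k\tau_{lk}$, each of order $O(Q/J)$. By (F2), (F3) and (5.13), there is $c>0$ such that, outside an event of probability $O(e^{-cJ})$,
$$\|Z^TZ/N\|\le(1+\eta/4)a,\qquad a\sum_{l,k}d_k\beta_{lk}^2\le(1-\eta/2)Q.$$
Since $Q\to\infty$, these inequalities eventually imply $\mathbf f\in\mathcal F_N(Q)$. As $J\ge N^\gamma$, the last term of (5.10) is $o(1/N)$.

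Next we bound the Bayes risk. All $f_i$ lie in the span of $\psi_1,\dots,\psi_{k_0}$, where $k_0=O(J)$. The vectors $\mathsf Y_i=\sum_{k\le k_0}Y_i(\psi_k)\psi_k$ are sufficient. Given $\beta$, they are independent with law $\mathcal N(0,I+S_\beta)$ on this span.

Put $\Omega=(I+S_\beta)^{-1}$ and $\bar\Omega=\mathbb E[\Omega\mid\mathsf Y]$. Given $\beta$ and the data, $f_i$ has mean $(I-\Omega)\mathsf Y_i$ and covariance $I-\Omega$. Consequently,
$$\mathcal B=\mathbb ER(S_\beta)+\frac1N\sum_i\mathbb E\|(\Omega-\bar\Omega)\mathsf Y_i\|_2^2 .$$
Since $k_0=o(N)$ and $I+S_\beta\succeq I$, (F2) gives $\sum_i\mathsf Y_i\otimes\mathsf Y_i\succeq(1-\eta)NI$ outside an event of probability $O(e^{-cN})$. Also, $\sum_k\|(\Omega-\bar\Omega)\psi_k\|_2^2\le\operatorname{tr}K$ always holds, because $\|\Omega-\bar\Omega\|\le1$. Hence
$$\mathcal B-\mathbb ER(S_\beta)\ge(1-\eta)\sum_{L<k\le k_0}\mathbb E\|(\Omega-\bar\Omega)\psi_k\|_2^2-o(1/N). \tag{5.14}$$

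In the basis $e_1,\dots,e_L,\psi_{L+1},\dots,\psi_{k_0}$, the columns of $I-\Omega$ with index $k>L$ form the matrix
$$a\begin{pmatrix}I\\ \beta^T\end{pmatrix}\{(1+a)I+a\beta\beta^T\}^{-1}\beta=\begin{pmatrix}p\beta\\0\end{pmatrix}+O(|\beta|^2).$$
The error bound holds in the Hilbert–Schmidt norm, for all $\beta$. Conditional centering is a contraction in mean square, so the triangle inequality gives
$$\Big(\sum_{L<k\le k_0}\mathbb E\|(\Omega-\bar\Omega)\psi_k\|_2^2\Big)^{1/2}\ge p\Big(\sum_{l,k}w_l\,\mathbb E\operatorname{Var}(\beta_{lk}\mid\mathsf Y)\Big)^{1/2}-O(J/N). \tag{5.15}$$

By (5.1), the information on $\beta_{lk}$ equals
$$Na^2\big\{\langle g_l,\Omega g_l\rangle_H\langle\psi_k,\Omega\psi_k\rangle_H+\langle g_l,\Omega\psi_k\rangle_H^2\big\}.$$
From $\Omega\preceq(I+a\,g_l\otimes g_l)^{-1}$ we get $\langle g_l,\Omega g_l\rangle_H\le(1+|\beta|^2)/(1+a)$ and $\langle\psi_k,\Omega\psi_k\rangle_H\le1$. The number $\langle g_l,\Omega\psi_k\rangle_H$ is an entry of $\{(1+a)I+a\beta\beta^T\}^{-1}\beta$, so its modulus is at most $|\beta|$. The expected information is thus at most $(1+o(1))Nap$, uniformly in $l$ and $k$. Now (F4) yields
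$$\mathbb E\operatorname{Var}(\beta_{lk}\mid\mathsf Y)\ge\frac{1+o(1)}{Nap}\,\frac{y_{lk}}{1+y_{lk}} .$$
Since $p/a=1-p$, relations (5.10) and (5.12)–(5.15) give
$$\liminf\frac NJ\,\mathcal E(N,Q)\ge(1-\eta)^3C_0\bar w .$$
Letting $\eta\to0$ and $L\to\infty$ proves (a).

*Step 4: proof of (b).* Fix $L$ and $a,t>0$. Choose integers $m$ with $m/N\to\infty$ and $m^{2\alpha}/Q\to0$. In (5.11) take $\tau_{lk}=t/m$ for $lm<k\le(l+1)m$, and $\tau_{lk}=0$ otherwise. Then $\mathbb E\|f_i\|_d^2=O(m^{2\alpha})=o(Q)$. By Markov's inequality, the last term of (5.10) tends to zero.

Since $W$ is compact, $\|h\|_2=o(1)\|h\|_H$ uniformly on the span of $\{\psi_k:k>m\}$. The $g_l$ are orthogonal in $H$, and $\|g_l\|_H^2\to1+t$ in probability. Bounded convergence gives
$$\mathbb ER(S_\beta)\le\sum_l\mathbb E\frac{\|g_l\|_2^2}{\|g_l\|_H^2}\longrightarrow\frac1{1+t}\sum_lw_l .$$

Let $z_l$ be the $l$-th column of $Z$. Given $Z$, the $m$ vectors $(Y_i(\psi_k))_{i\le N}$ with $lm<k\le(l+1)m$ are independent with law $\mathcal N(0,I+\frac tmz_lz_l^T)$. Apart from these vectors, only $Y_i(e_l)\sim\mathcal N(z_{il},1)$ carries information on $z_{il}$. By (5.1), the total information is at most $1+2t^2|z_l|^2/m$, and the mean of this bound tends to $1$.

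By (F4), the expected posterior variance of each $z_{il}$ is at least $a/(1+a)+o(1)$. Since $\mathbb E\|f_i-\sum_lz_{il}e_l\|_2^2\to0$, it follows that $\liminf\mathcal B\ge\frac a{1+a}\sum_lw_l$. Hence
$$\liminf\mathcal E(N,Q)\ge\Big(\frac a{1+a}-\frac1{1+t}\Big)\sum_{l\le L}w_l .$$
Letting $a,t,L\to\infty$ proves (b).

*Step 5: proof of (c).* Put $x=Q/N^{2\alpha}$. Parts (a) and (b) hold along arbitrary sequences. So there is $\eta\in(0,1)$ with the following two properties:

- $\mathcal E(N,Q)/(C^*x^\gamma)\in[\frac12,2]$ whenever $Q\ge1/\eta$ and $x\le\eta$;
- $\mathcal E(N,Q)\ge\frac12\operatorname{tr}K$ whenever $x\ge1/\eta$.

Let $Q\ge\eta^{-3}$ and $\eta<x<1/\eta$. Then $Q'=\eta N^{2\alpha}$ lies in $[1/\eta,Q]$, and so $\mathcal E(N,Q)\ge\mathcal E(N,Q')\ge C^*\eta^\gamma/2$. Together with $\mathcal E\le\operatorname{tr}K$, this proves (c). $\square$

### Proof of Corollary 3.1

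Put $q=u/v$, so that $q'=\omega/v^2$. The error process is $v$ times a Brownian motion evaluated at $q$ [Doob (1949)]. Hence $H=W_2^1([0,1])$, with
$$\|f\|_H^2=\int_0^1\frac{g^2}\omega+\frac{f(0)^2}{u(0)v(0)},\qquad g=v\,(f/v)' .$$
If $u(0)=0$, the last term is replaced by the condition $f(0)=0$. The space $H\cap W_2^2$ is densely and compactly embedded in $H$, so the spectral theorem provides $(\psi_k)$ and $(d_k)$.

Imposing $f(0)=0$ shifts the index of the eigenvalues $d_k$ by at most one. Under this condition, $f\mapsto g$ is a bijection from $W_2^2$ onto $W_2^1$, and $\|f\|_2+\|f''-g'\|_2=O(\|g\|_2)$. So for each $\eta>0$ there is $c_\eta$ such that
$$\big|\,\|f\|_d^2-\|g'\|_2^2\,\big|\le\eta\|g'\|_2^2+c_\eta\int_0^1 g^2/\omega .$$
By the min-max principle, the $d_k$ are asymptotically equivalent to the eigenvalues of the Neumann problem $-g''=d\,g/\omega$. By the classical Sturm–Liouville asymptotics, these equal $(1+o(1))(\pi k/\int_0^1\omega^{-1/2})^2$. Theorem 3.2(a) with $\gamma=1/3$ completes the proof. $\square$

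### Proof of Theorem 4.1

*Part (a).* Let $\Delta$ be the mesh, and let $H_0=\operatorname{span}\{K(\cdot,t):t\in\mathcal T\}$. Then $\dim H_0\ge n-1\ge1/\Delta$, so Proposition 4.1 applies.

Under the transformation $f\mapsto(f/v)\circ q^{-1}$, the projection $\Pi$ becomes piecewise linear interpolation at the points $q(t_k)$. Poincaré's inequality on each cell gives
$$\|f-\Pi f\|_H=O(\Delta)\|f\|_d,\qquad\|f-\Pi f\|_2=O(\Delta^2)\|f\|_d .$$
Since $Q\Delta^2=o(Q/J^2)=o(J/N)$, we have, uniformly on $\mathcal F_N(Q)$,
$$\delta_1:=\frac1N\sum_i\|f_i-\Pi f_i\|_H^2=o(J/N),\qquad \delta_2:=\|\mathbf f-\Pi\mathbf f\|_2=o(J/N).$$

For $x\in H_0$ and $h\perp H_0$, the Cauchy–Schwarz inequality gives $\langle x,Sh\rangle_H^2\le\delta_1\langle x,Sx\rangle_H\|h\|_H^2$. Therefore
$$\langle x-h,S(x-h)\rangle_H+\|h\|_H^2\ge(1-\delta_1)\langle x,Sx\rangle_H .$$
With $M=S(I+S)^{-1}$ and $S_0=\Pi S\Pi$, formula (5.3) now shows that $\Pi M\Pi\succeq(1-\delta_1)S_0(I+S_0)^{-1}$. Since $M\preceq S$, we also have $|W^{1/2}(I-\Pi)M^{1/2}|\le\delta_2$. It follows that
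$$(1-\delta_1)R^*(\Pi\mathbf f)\le|W^{1/2}\Pi M^{1/2}|^2\le\big(R^*(\mathbf f)^{1/2}+\delta_2\big)^2 .$$
Thus $R^*(\Pi\mathbf f)\le R^*(\mathbf f)+o(J/N)$.

The risk in Proposition 4.1 is bounded, so changing its target from $\Pi\mathbf f$ to $\mathbf f$ adds $O(\delta_2)$. Letting $L\to\infty$ and $\eta\to0$ gives $\mathcal E(N,Q;\mathcal T)\le(C^*+o(1))J/N$. As $\mathcal E(N,Q;\mathcal T)\ge\mathcal E(N,Q)$, part (a) follows from Theorem 3.2(a).

*Part (b).* The span of $\psi_2,\dots,\psi_{n+3}$ has dimension $n+2$. It therefore contains a function $\chi$ with $\|\chi\|_H=1$ that vanishes on $\mathcal T$ and satisfies $\langle\chi,\psi_1\rangle=0$. Put
$$t^2=\min\{1,Q/(4d_{n+3})\},\qquad g=\psi_1+t\chi,\qquad f_i=z_ig,$$
with independent standard normal $z_i$. For $Q\ge4d_1$ we have $\|g\|_d^2\le Q/2$. By (F3), the last term of (5.10) is then $O(e^{-cN})$.

On $\mathcal T$ the data coincide with those generated by the curves $z_i\psi_1$. For these curves, even the full trajectories leave each $z_i$ with posterior variance $1/2$. Hence $\mathcal B\ge\|g\|_2^2/2$. Concavity gives $\mathbb ER^*(\mathbf f)\le\|g\|_2^2/(2+t^2)$. By (5.10),
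$$\mathcal E(N,Q;\mathcal T)\ge\tfrac16\|\psi_1\|_2^2\,t^2-O(e^{-cN}).$$
Finally, $n=o(J)$ and $J/N=Q/J^2\to0$ imply $t^2N/J\to\infty$. Comparison with Theorem 3.2(a) proves (b). $\square$
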